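# Parameter counting fails for many-way low-rank multinomial distributions

Claude

*Autonomous unpublished manuscript*

We study how many i.i.d. samples are needed to learn a rank-$r$ contingency table on $N$ variables, each with $d$ categories, to total variation error $\varepsilon$. Counting parameters predicts $rNd/\varepsilon^2$. We prove that every estimator needs
$$\Omega\Big(\frac{rNd}{\varepsilon^2}\,\log\min\{N,\ \log r,\ \log(1/\varepsilon)\}\Big)$$
samples, provided that $r\le d^{N/2}$ and the minimum exceeds an absolute constant. The bound holds for latent class models, for low-rank probability tables, and for the softmax of a low-rank table. For latent class models we construct a computationally inefficient estimator that uses $O(rNd\log\log(r/\varepsilon)/\varepsilon^2)$ samples, with no regularity assumption. Hence their sample complexity is $\Theta(rNd\log\log r/\varepsilon^2)$ when $r$ is large, $N\ge 2\log_2 r$ and $\varepsilon=r^{-\Theta(1)}$. In the same regime, mixtures of $r$ identity-covariance Gaussians in $\mathbb R^N$ have sample complexity $\Theta(rN\log\log r/\varepsilon^2)$.

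## 1 Introduction

Rathnashyam, Mohammadi Amiri and Gittens [RMG] consider a $k\times d$ probability matrix that has rank $r$ or is the softmax of a rank-$r$ matrix. Their lower bound on the total variation error is $\sqrt{r(k+d)/n}$, the square root of the number of parameters per sample. Their upper bound, stated under regularity assumptions, is larger by $\sqrt{\log(k+d)}$. They ask whether the logarithm can be removed.

For two-way tables it can, by a standard argument, if running time is ignored (Proposition 3). One might then expect the risk of a low-rank table to be given by its number of parameters in general. We show that this is false for tables with many variables,
$$X(x_1,\dots,x_N)=\sum_{s=1}^r w_s\prod_{t=1}^N q_{s,t}(x_t),\qquad x\in[d]^N .$$
No estimator removes all the logarithms. At polynomial accuracy, the factor that remains is $\log\min\{N,\log r\}$.

**Contributions.**

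1. We prove a lower bound that exceeds the parameter count by the factor $\log\min\{N,\log r,\log(1/\varepsilon)\}$, when this minimum is large and $r\le d^{N/2}$. It covers the $N$-way versions of both low-rank models of [RMG].
2. For latent class models, we prove an upper bound that exceeds the parameter count by only $\log\log(r/\varepsilon)$. It needs no separation, identifiability or lower bound on the probabilities.
3. We prove the corresponding bounds for Gaussian location mixtures, with the upper bound requiring $N\ge\log r$.

**Implications.** One product distribution can be learned from $O(Nd/\varepsilon^2)$ samples, and one identity-covariance Gaussian from $O(N/\varepsilon^2)$. In both cases a mixture of $r$ components can cost more than $r$ times as much, by an unbounded factor. The logarithms in known $\widetilde O(\cdot)$ bounds for these classes can therefore be reduced but not eliminated.

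### 1.1 Applications

- **Contingency tables.** Latent class analysis explains $N$ categorical answers by one hidden class. We determine its sample complexity up to constants when there are many classes and the accuracy is polynomial in their number.
- **Co-occurrence models.** Extending the softmax model of [RMG] from pairs of tokens to $N$-tuples gives the softmax of a low-rank table. Our lower bound applies to it.
- **Clustering.** The Gaussian result concerns density estimation in the mixture model behind $k$-means.

### 1.2 Roadmap

Section 2 fixes notation and reviews earlier work. Section 3 states the results. Section 4 derives the results for tables from a packing lemma (Lemma 6) and an approximation lemma (Lemma 7). Appendix A proves these lemmas and the Gaussian theorem. Appendix B collects general tools.

## 2 Background and related works

Throughout, $N,d\ge2$, and $c,C,C_1,\dots$ are positive absolute constants. The values of $c$ and $C$ may change between occurrences.

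### 2.1 Probability theory preliminary

We write $\|P-Q\|_{\rm TV}=\frac12\sum_x|P(x)-Q(x)|$ and $Pg=\sum_xP(x)g(x)$. The Kullback–Leibler divergence satisfies
$$D_{\rm KL}(P\|Q)\le\sum_x\frac{(P(x)-Q(x))^2}{Q(x)}.\tag{1}$$
For product distributions $u=\bigotimes_tu_t$ and $v=\bigotimes_tv_t$, define the metric $\rho$ by
$$\rho(u,v)^2=\sum_{t,y}\big(\sqrt{u_t(y)}-\sqrt{v_t(y)}\big)^2 .$$
Since the Hellinger affinity factorizes,
$$\sum_x\sqrt{u(x)v(x)}\le e^{-\rho(u,v)^2/2}.\tag{2}$$

### 2.2 Linear algebra preliminary

A *table* is a real function on $[d]^N$. It has *rank* at most $r$ if it is a sum of $r$ tables of the form $\prod_tu_t(x_t)$. It has *nonnegative rank* at most $r$ if the $u_t$ can be taken nonnegative. Let $U$ be the uniform distribution. The mean $\mathbf E$, the inner product and the norms $\|\cdot\|_2,\|\cdot\|_4$ of tables are taken with respect to $U$.

### 2.3 Learning theory preliminary

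The sample complexity $n^*(\Theta,\varepsilon)$ is the least $n$ for which some estimator satisfies $\|\hat X-X\|_{\rm TV}\le\varepsilon$ with probability at least $3/4$ for every $X\in\Theta$. The estimate need not lie in $\Theta$.

A *polynomial family* of degree $D$ with $v$ parameters is a set of functions $\{f(\theta,\cdot):\theta\in\mathbb R^v\}$ such that, for every $z$, $f(\theta,z)$ is a polynomial in $\theta$ of degree at most $D$.

### 2.4 Related works

For $d\times d$ probability matrices of rank $r$, Jain and Orlitsky [JO20] give a polynomial-time estimator using $O(rd\log^2(r/\varepsilon)/\varepsilon^2)$ samples. Estimation of low-rank probability tensors is studied in [VL21, TCK+26].

For mixtures, the general reduction of [ABM18] multiplies the agnostic sample complexity of one component by $O(r\log r/\varepsilon^2)$. Sample compression gives $\widetilde O(rN/\varepsilon^2)$ for axis-aligned Gaussian mixtures [ABH+20]. Suresh et al. [SOAJ14] prove the lower bound $\Omega(rN/\varepsilon^2)$ for spherical ones. For a fixed number of components with bounded means, Doss et al. [DWYZ23] obtain the rate $\sqrt{N/n}$ with no logarithm. We know of no earlier lower bound for latent class models or Gaussian location mixtures that exceeds the parameter count by an unbounded factor.

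Several ingredients are borrowed. Proposition 3 combines Yatracos' estimator [Yat85] with Warren's theorem [War68], which Khavari and Rabusseau [KR21] applied to tensor models. Our hard instances are averages of many random likelihood ratios. Such averages appear in soft covering [Wyn75], and their Gaussian fluctuations are familiar from the random energy model [BKL02]. Our estimator is built from pairwise tests, so that only tests involving the true distribution need to be controlled, as in [Bar21].

## 3 Model classes and observation model

### 3.1 Observation model

We observe $n$ independent cells of $[d]^N$, each drawn from an unknown probability table $X$. Their empirical distribution is denoted by $Y$.

### 3.2 Model classes and main results

**(M1) Latent class model.** $\Theta_1$ consists of the probability tables of nonnegative rank at most $r$. Equivalently, these are the mixtures of $r$ product distributions.

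**(M2) Low-rank probability table.** $\Theta_2\supseteq\Theta_1$ consists of the probability tables of rank at most $r$.

**(M3) Low-rank underlying softmax.** $\Theta_3$ consists of the tables $e^{H}/\sum_xe^{H(x)}$ with $H$ of rank at most $r$.

**Theorem 1.** *There are absolute constants $c,m_0>0$ with the following property. Let*
$$m=\min\{N,\ \log r,\ \log(1/\varepsilon)\}.$$
*If $m\ge m_0$ and $r\le d^{N/2}$, then for $i=1,2,3$,*
$$n^*(\Theta_i,\varepsilon)\ge c\,\frac{rNd\log m}{\varepsilon^2}.$$

Some upper restriction on $r$ is necessary, because $O(d^N/\varepsilon^2)$ samples suffice for an arbitrary table.

**Theorem 2.** *For all $r,N,d$ and $0<\varepsilon\le1/16$,*
$$n^*(\Theta_1,\varepsilon)\le C\,\frac{rNd\log\log(r/\varepsilon)}{\varepsilon^2}.$$

For small $N$, the following standard bound is better.

**Proposition 3.** *For all $r,N,d$, $0<\varepsilon<1$ and $i=1,2,3$, we have $n^*(\Theta_i,\varepsilon)\le CrNd\log N/\varepsilon^2$.*

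**Corollary 4.** *Fix $A\ge1$. Let $r\le d^{N/2}$, with $r$ and $N$ sufficiently large in terms of $A$. The following hold with constants depending only on $A$.*

1. *If $r^{-A}\le\varepsilon\le r^{-1/A}$, then $n^*(\Theta_1,\varepsilon)\asymp rNd\log\min\{N,\log r\}/\varepsilon^2$.*
2. *If $N\le(\log r)^A$ and $\varepsilon\le\exp(-N^{1/A})$, then $n^*(\Theta_i,\varepsilon)\asymp rNd\log N/\varepsilon^2$ for $i=1,2,3$.*

Indeed, in the first case $m\ge\min\{N,\log r\}/A$ and $\log(r/\varepsilon)\le(A+1)\log r$. In the second case $m\ge N^{1/A}$. The second case shows that the extra factor persists as $\varepsilon\to0$.

Finally, let $\mathcal G$ be the class of mixtures of $r$ distributions $\mathcal N(a,I_N)$, with arbitrary means and weights.

**Theorem 5.** *With $m$ as in Theorem 1, if $m\ge m_0$ then $n^*(\mathcal G,\varepsilon)\ge crN\log m/\varepsilon^2$. If $N\ge\log r$ and $\varepsilon\le1/16$, then $n^*(\mathcal G,\varepsilon)\le CrN\log\log(r/\varepsilon)/\varepsilon^2$.*

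## 4 Proofs of main results

### 4.1 Lower bound overview

Consider product densities $L_a$ whose parameter vectors have norm $R$. Moving $a$ by distance one changes $L_a$ by a constant fraction of its $L^2$ norm. Each parameter can therefore carry order $\log R$ bits.

A single component gives no lower bound. It is so concentrated that its $L^2$ norm, which controls the information in a sample, far exceeds its $L^1$ norm, which controls the loss. We average $e^{4R^2}$ overlapping components. The fluctuation of this average has comparable $L^1$ and $L^2$ norms, and it still encodes a constant fraction of the bits.

**Lemma 6.** *Under the assumptions of Theorem 1, let $R=m^{1/6}$. There are a number $\sigma\ge e^{-2R^2}$, a finite family $\mathcal F$ of tables and a table $\bar F$, all of these tables being nonnegative with mean one, such that:*

1. *every $F\in\mathcal F$ has nonnegative rank at most $r-1$ and satisfies $\|F-\bar F\|_4\le4\sigma$;*
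2. *distinct $F,F'\in\mathcal F$ satisfy $\|F-F'\|_2\ge\sigma/9$;*
3. *$\log|\mathcal F|\ge c\,rNd\log m$.*

**Proof of Theorem 1.** Let $\Delta=F-F'$ for distinct members of $\mathcal F$. Then $\mathbf E\Delta=0$ and $\|\Delta\|_4\le72\|\Delta\|_2$. For every real $y$, it follows that $\|\Delta-y\|_2\ge\sigma/9$ and $\|\Delta-y\|_4\le73\|\Delta-y\|_2$. The Paley–Zygmund inequality gives
$$U\big(|\Delta-y|\ge\sigma/18\big)\ge\pi_0:=\tfrac9{16}\,73^{-4}.\tag{3}$$
Set $\eta=500\varepsilon/(\pi_0\sigma)$. Since $\varepsilon\le e^{-R^6}$, we have $\eta\le\pi_0/4$ when $m_0$ is large.

*Models (M1) and (M2).* Define $X_F=(1-\eta+\eta F)U$, which lies in $\Theta_1$ for $F\in\mathcal F$. By (3) and (1),
$$\|X_F-X_{F'}\|_{\rm TV}\ge\frac{\pi_0\eta\sigma}{36}>2\varepsilon,\qquad D_{\rm KL}(X_F\|X_{\bar F})\le\frac{\eta^2\|F-\bar F\|_2^2}{1-\eta}\le32\eta^2\sigma^2 .$$

*Model (M3).* Define instead $X_F=e^{-\eta F}U/Z_F$, where $Z_F=\mathbf Ee^{-\eta F}$. This lies in $\Theta_3$ for $F\in\mathcal F$. By Jensen's inequality, $e^{-\eta}\le Z_F\le1$.

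Outside a set of $U$-measure at most $2\eta\le\pi_0/2$, both $\eta F$ and $\eta F'$ are at most one. There the densities $X_F/U$ and $X_{F'}/U$ are at least $1/e$. Their logarithms differ in absolute value by $\eta|\Delta-y|$ for a constant $y$, so the densities differ by at least $\eta|\Delta-y|/e$. By (3),
$$\|X_F-X_{F'}\|_{\rm TV}\ge\frac{\pi_0\eta\sigma}{72e}>2\varepsilon .$$

Let $\phi(t)=\log\mathbf E\exp(-\eta((1-t)F+t\bar F))$. For $0\le t\le1$, $\phi''(t)$ is the variance of $\eta(F-\bar F)$ under a density bounded by $e^\eta$. Hence
$$D_{\rm KL}(X_F\|X_{\bar F})=\phi(1)-\phi(0)-\phi'(0)\le32\eta^2\sigma^2 .$$

In all three models the divergences are at most $C\varepsilon^2$. Fano's inequality (Lemma 10) gives $n\ge c\log|\mathcal F|/\varepsilon^2$. ∎

### 4.2 Upper bound overview

Write $p=rNd$. An entry of a rank-$r$ table is a polynomial of degree $N$ in $p$ parameters. This accounts for the factor $\log N$.

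**Proof of Proposition 3.** Let $\mathcal S$ consist of the sets $\{Q>Q'\}$ with $Q,Q'\in\Theta_i$. For $i=1,2$ these are positivity sets of a polynomial family of degree $N$ with $2p$ parameters. For $i=3$ they have the form $\{H-H'>y\}$, which needs one more parameter. By Lemma 12, $\mathcal S$ has VC dimension at most $Cp\log N$.

Choose $\hat X\in\Theta_i$ minimizing $\sup_{S\in\mathcal S}|\hat X(S)-Y(S)|$ to within $1/n$. Since $\{\hat X>X\}\in\mathcal S$,
$$\|\hat X-X\|_{\rm TV}\le2\sup_{S\in\mathcal S}|X(S)-Y(S)|+1/n.$$
Lemma 13 and Markov's inequality finish the proof. ∎

For Theorem 2 we reduce the degree from $N$ to $O(\log(r/\varepsilon))$. On samples from one true component, a candidate component is either negligible or well approximated by a polynomial of low degree.

To state this, write $X=\sum_{k\le r}w_kq_k$ with product distributions $q_k$, and let $\mu(x,k)=w_kq_k(x)$. The hidden label $k$ is used only in the analysis.

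**Lemma 7.** *Let $0<\delta\le1/25$ and $L=\log(r/\delta)$, and suppose $N\ge L$. To each product distribution $u$ one can assign a function $f_u$ and a set $B_u$ on the support of $\mu$ such that:*

1. *$|u(x)/X(x)-f_u(x,k)|\le\delta^2$ whenever $(x,k)\notin B_u$;*
2. *$\mu(B_u)\le e^{-10L}$, and the class of all the sets $B_u$ has VC dimension at most $CNd$;*
3. *the functions $f_u$ lie in a union of at most $L^{CNd}$ polynomial families, each of degree at most $CL$ with at most $2Nd$ parameters.*

**Proof of Theorem 2.** Let $\delta\le1/25$ and $L=\log(r/\delta)\ge3$. It suffices to achieve error $C\delta$ with $O(p\log L/\delta^2)$ samples, and then take $\delta$ to be a small constant multiple of $\varepsilon$. If $N<L$, Proposition 3 does this. So assume $N\ge L$ and put $n=\lceil p\log L/\delta^2\rceil$.

*The estimator.* Let $\operatorname{clip}$ denote truncation to $[-1,1]$. For $Q,Q'\in\Theta_1$ define
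$$g_{Q,Q'}=\operatorname{clip}\Big(\frac{Q'-Q}{\delta(Q'+Q)}\Big),$$
with value zero where both tables vanish. Then $g_{Q',Q}=-g_{Q,Q'}$. Pointwise, $(Q'-Q)\cdot g_{Q,Q'}\ge|Q'-Q|-\delta(Q'+Q)$. Summing gives
$$Q'g_{Q,Q'}-Qg_{Q,Q'}\ge2\|Q-Q'\|_{\rm TV}-2\delta.\tag{4}$$

Call $Q\in\Theta_1$ *accepted* if $|(Y-Q)g_{Q,Q'}|\le C_0\delta$ for every $Q'\in\Theta_1$. Output any accepted table, or an arbitrary table if there is none. By (4), two accepted tables are within $(C_0+1)\delta$ in total variation. It remains to show that $X$ is accepted with probability at least $3/4$ when $C_0$ is a large enough constant.

*Replacing the likelihood ratio.* On the support of $X$ we have $g_{X,Q}=\psi(Q/X)$, where
$$\psi(y)=\operatorname{clip}\Big(\frac{y-1}{\delta(y+1)}\Big)\quad(y\ge0),\qquad\psi(y)=-1\quad(y<0).$$
The function $\psi$ is nondecreasing and $2/\delta$-Lipschitz. For $Q=\sum_{s\le r}v_su_s$, put $f_Q=\sum_sv_sf_{u_s}$ and $B_Q=\bigcup_sB_{u_s}$. By Lemma 7,
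$$|g_{X,Q}-\psi(f_Q)|\le2\delta+2\cdot\mathbf 1_{B_Q}.$$
Let $\mu_n$ be the empirical distribution of the labelled sample. Then
$$|(Y-X)g_{X,Q}|\le|(\mu_n-\mu)\psi(f_Q)|+4\delta+2\mu(B_Q)+2\mu_n(B_Q).\tag{5}$$

*The exceptional sets.* We have $\mu(B_Q)\le re^{-10L}\le\delta$. Let $V\in[Nd,CNd]$ be an integer upper bound on the VC dimension in Lemma 7. Then $n/V\le2r\log L/\delta^2\le e^{3L}$, so Lemma 14 applies with $\beta=e^{-10L}$. With probability at least $0.9$, simultaneously for all $Q$,
$$\mu_n(B_Q)\le6rV/n\le C\delta^2.$$

*The main term.* The functions $f_Q-y$, for $y\in\mathbb R$, lie in a union of at most $L^{Cp}$ polynomial families of degree $CL$ with at most $4p$ parameters. By Lemma 12, the sets $\{f_Q>y\}$ have VC dimension at most $Cp\log L$. Since $\psi$ is continuous and nondecreasing, $(1+\psi(f_Q))/2$ is an average of indicators of such sets. Lemma 13 gives
$$\mathbf E\sup_Q|(\mu_n-\mu)\psi(f_Q)|\le C\sqrt{p\log L/n}\le C\delta .$$
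By Markov's inequality and (5), $X$ is accepted with probability at least $0.8$. ∎

## 5 Discussion

For a fixed number of variables, the logarithm in [RMG] can be removed. As the number of variables, the rank and the accuracy grow together, no bound of the form $O(rNd/\varepsilon^2)$ holds. The extra factor grows slowly and our constants are large, so this is a statement about the order of the minimax risk rather than about practical sample sizes.

Our bounds do not match everywhere. For latent class models with large $N$, the lower bound involves the smaller of $\log r$ and $\log(1/\varepsilon)$, while the upper bound involves the larger. In particular, we leave open whether $O(rNd)$ samples suffice at constant accuracy. For (M2) and (M3) a gap also remains when $N$ exceeds every power of $\log r$. Neither of our estimators is claimed to run in polynomial time.

## A Proofs

### A.1 The packing

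In this section $R=m^{1/6}$ is sufficiently large. The notation $o(1)$ refers to $R\to\infty$, uniformly in all other parameters.

We first use only $N'=2\lfloor N/4\rfloor$ of the variables. Let $d'=\lfloor d/2\rfloor$ and $h=N'd'/2$. Then $h\ge Nd/18\ge R^6/9$. Identify $\mathbb C^h$ with $\mathbb R^{2h}$, with its real inner product, and let
$$\mathcal A=\{a\in\mathbb C^h:\ |a_i|=R/\sqrt h\text{ for all }i\}.$$
Arrange the $N'd'$ real coordinates of $a\in\mathcal A$ in an array $(\alpha_{t,i})$, in a fixed order. Define
$$A_t(2i-1)=\sqrt{d/2}\,\alpha_{t,i},\qquad A_t(2i)=-\sqrt{d/2}\,\alpha_{t,i},$$
with $A_t(d)=0$ if $d$ is odd. Then $\mathbf EA_t=0$ and $|A_t|\le3R/\sqrt N\le1$. Hence
$$L_a(x)=\prod_{t\le N'}(1+A_t(x_t))$$
is a nonnegative rank-one table of mean one. Its *degree-$j$ part* is $L_a^{(j)}=\sum_{|S|=j}\prod_{t\in S}A_t(x_t)$. Parts of different degrees are orthogonal, even for different vectors $a$.

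**Lemma 8.** *For $a,b\in\mathcal A$ and complex $z$ with $|z|\le\sqrt R$,*
$$\sum_jz^j\langle L_a^{(j)},L_b^{(j)}\rangle=(1+o(1))\,e^{z\langle a,b\rangle},\tag{6}$$
$$\mathbf E\,L_a^2L_b^2\le2e^{2R^2+4\langle a,b\rangle}.\tag{7}$$

**Proof of Lemma 8.** Let $B_t$ be the functions associated with $b$, and put $\gamma_t=\mathbf EA_tB_t$. Then $\sum_t\gamma_t=\langle a,b\rangle$ and $|\gamma_t|\le9R^2/N$. The left side of (6) equals $\prod_t(1+z\gamma_t)$. Its logarithm differs from $z\langle a,b\rangle$ by at most
$$\sum_t|z\gamma_t|^2\le81R^5/N=o(1).$$

For (7), exchanging the symbols $2i-1$ and $2i$ for all $i$ negates both $A_t$ and $B_t$. Their joint moments of odd order therefore vanish, and
$$\mathbf E(1+A_t)^2(1+B_t)^2=1+\mathbf EA_t^2+\mathbf EB_t^2+4\gamma_t+\mathbf EA_t^2B_t^2 .$$
Multiply over $t$, and use $1+y\le e^y$ and $\sum_t\mathbf EA_t^2B_t^2\le81R^4/N=o(1)$. ∎

Set
$$K=\lceil e^{4R^2}\rceil,\qquad\sigma^2=e^{R^2}/K .$$
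Note that $\sigma\ge e^{-2R^2}$.

**Lemma 9.** *There are a family $\mathcal F_0$ of averages of $K$ functions $L_a$, and a nonnegative function $\bar F$ of mean one, such that $\log|\mathcal F_0|\ge cKh\log R$ and, for distinct $F,F'\in\mathcal F_0$,*
$$\|F-\bar F\|_4\le4\sigma,\qquad\|F-F'\|_2\ge\sigma/3 .$$

**Proof of Lemma 9.** *The components.* Let $M=\lfloor\sqrt R/4\rfloor$. By Lemma 11 there is a code $W\subset[M]^h$ with Hamming distance at least $h/4$ and $|W|\ge M^{h/2}$. For $\tau\in\{\pm1\}^h$ and $w\in W$, define $a(\tau,w)\in\mathcal A$ by
$$a(\tau,w)_i=\frac R{\sqrt h}\,\tau_i\exp\big(4\sqrt{-1}\,w_i/R\big).$$
Then
$$\langle a(\tau,w),a(\tau',w')\rangle=\frac{R^2}h\sum_i\tau_i\tau'_i\cos\frac{4(w_i-w_i')}R .\tag{8}$$
All the angles are at most $R^{-1/2}$ in absolute value, and $y^2/4\le1-\cos y\le y^2/2$ for $|y|\le1$. Hence
$$\langle a(\tau,w),a(\tau,w')\rangle\le R^2-1\qquad\text{if }w\ne w',\tag{9}$$
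$$|\langle a(\tau,w),a(\tau',w')\rangle|\le2R\qquad\text{if }|\langle\tau,\tau'\rangle|\le h/R.\tag{10}$$

Draw $\tau^1,\dots,\tau^K$ independently and uniformly. By Hoeffding's inequality, all pairs satisfy the condition in (10), except with probability $K^2e^{-h/(2R^2)}=o(1)$. For $\mathbf w=(w^1,\dots,w^K)\in W^K$, put
$$F_{\mathbf w}=\frac1K\sum_{s\le K}L_{a(\tau^s,w^s)} .$$
Let $\bar F$ be the average of $F_{\mathbf w}$ over all $\mathbf w\in W^K$.

*The fourth moment.* Let $\mathbf w$ be uniform, and abbreviate $L_s=L_{a(\tau^s,w^s)}$. For fixed signs and fixed $x$, the values $L_s(x)$ are independent. Therefore
$$K^4\,\mathbf E_{\mathbf w}(F_{\mathbf w}-\bar F)^4\le16\sum_s\mathbf E_{\mathbf w}L_s^4+3\sum_{s\ne s'}\mathbf E_{\mathbf w}L_s^2L_{s'}^2 .$$
We average this over $x$ and the signs. By (7), $\mathbf EL_s^4\le2e^{6R^2}$. For $s\ne s'$ and fixed $\mathbf w$, the inner product (8) is a sum of $h$ independent symmetric terms bounded by $R^2/h$. So the average of $e^{4\langle a,b\rangle}$ over the signs is at most $e^{8R^4/h}\le2$. Using (7) again,
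$$\mathbf E_{\tau,\mathbf w}\|F_{\mathbf w}-\bar F\|_4^4\le\frac{32Ke^{6R^2}+12K^2e^{2R^2}}{K^4}\le44\sigma^4 .$$

Fix signs for which every pair satisfies the condition in (10) and the average over $\mathbf w$ is at most $88\sigma^4$. At least half of the words $\mathbf w$ then satisfy $\|F_{\mathbf w}-\bar F\|_4\le4\sigma$. Among them, Lemma 11 selects at least $|W|^{K/2}\ge M^{Kh/4}$ words, any two of which differ in at least $K/4$ positions. Let $\mathcal F_0$ consist of the corresponding functions.

*Separation.* The components are far from orthogonal, but their high-degree parts are nearly so. Write $L_a^+=\sum_{j\ge R^2/4}L_a^{(j)}$. Equation (6) at $z=1/2$ gives
$$\|L_a-L_a^+\|_2^2\le(1+o(1))\,2^{R^2/4}e^{R^2/2}=o(e^{R^2}).$$
For a pair $a,b$ as in (9), equation (6) at $z=1$ gives $\|L_a-L_b\|_2^2\ge(2-2/e-o(1))e^{R^2}$. Consequently
$$\|L_a^+-L_b^+\|_2^2\ge e^{R^2}.\tag{11}$$
For a pair as in (10), apply Cauchy's coefficient estimate to (6) on the circle $|z|=\sqrt R$. It gives $|\langle L_a^{(j)},L_b^{(j)}\rangle|\le2e^{2R^{3/2}}R^{-j/2}$, and hence
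$$|\langle L_a^+,L_b^+\rangle|\le4e^{2R^{3/2}}R^{-R^2/8}\le1/K.\tag{12}$$

Now take two selected words. Discarding the low-degree parts can only decrease the $L^2$ norm of the difference of their functions. Expand the square, using (11) for the diagonal terms and (12) for the others:
$$K^2\|F_{\mathbf w}-F_{\mathbf w'}\|_2^2\ge\frac K4e^{R^2}-4K^2\cdot\frac1K\ge\frac K9e^{R^2}.$$
This is the required separation. ∎

**Proof of Lemma 6.** We place independent copies of $\mathcal F_0$ on disjoint parts of the table. Let $G_0=\lfloor(r-1)/K\rfloor$. Since $\log r\ge R^6$ and $r\le d^{N/2}$, we have $r/(4K)\le G_0<d^{N-N'}$.

Choose $j$ with $d^j\le G_0<d^{j+1}$, and let $\nu=\lfloor G_0/d^j\rfloor$. Partition the table by the values of $j$ unused variables, and by which of $\nu$ nearly equal intervals contains one more unused variable. This gives $G=\nu d^j\in[G_0/2,G_0]$ product sets $E_1,\dots,E_G$, each of $U$-measure at least $1/(2G)$.

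By Lemma 11, there is a code in $\mathcal F_0^G$ with distance at least $G/4$ and size at least $|\mathcal F_0|^{G/2}$. To a codeword $(F_1,\dots,F_G)$ associate the table $F=\sum_g\mathbf 1_{E_g}F_g$.

This table is nonnegative, has mean one and nonnegative rank at most $GK\le r-1$, and satisfies $\|F-\bar F\|_4\le4\sigma$. Two codewords differ on sets $E_g$ of total measure at least $1/8$, so $\|F-F'\|_2^2\ge\sigma^2/72$. Finally,
$$\log|\mathcal F|\ge cGKh\log R\ge c\,rNd\log m.\qquad∎$$

### A.2 Low-degree approximation of likelihood ratios

**Proof of Lemma 7.** Put $\ell=40L$ and $\theta=e^{-\ell}/(Nd)$. Fix a product distribution $u$.

*Anchors.* Suppose some component $q$ of $X$ satisfies $\rho(u,q)^2\le\ell$. Call the first such component the *anchor* of $u$, and set
$$I=\{k:\rho(q,q_k)^2\le4\ell\}.$$
If there is no anchor, set $I=\emptyset$. In both cases, the triangle inequality gives
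$$\rho(u,q_k)^2>\ell\qquad\text{for all }k\notin I.\tag{13}$$
The set $I$ takes at most $r+1$ values as $u$ varies.

*Rounding.* Suppose $u$ has anchor $q=\bigotimes_tq_t$. We classify each pair $(t,y)\in[N]\times[d]$ and define $\bar u_t(y)$.

- The pair is *kept* if $\frac12q_t(y)\le u_t(y)\le\frac32q_t(y)$. Set $\bar u_t(y)=q_t(y)$.
- It is *dropped* if it is not kept and $u_t(y)<\theta$. Set $\bar u_t(y)=0$.
- Otherwise it is *rounded*. Let $\bar u_t(y)$ be the least number of the form $\theta2^i$, with $i\ge0$ an integer, that is at least $u_t(y)$.

Let $a_t=u_t/\bar u_t-1$ where $\bar u_t>0$, and $a_t=0$ elsewhere. Then $|a_t|\le1/2$. Let $\bar u(x)=\prod_t\bar u_t(x_t)$, and let $S$ be the set of cells $x$ for which some $(t,x_t)$ is dropped. Then $u(S)\le e^{-\ell}$ and $\bar u$ vanishes on $S$, while
$$u(x)=\bar u(x)\prod_t(1+a_t(x_t))\qquad(x\notin S).\tag{14}$$
If $u$ has no anchor, set $\bar u=0$, $a_t=0$ and $S=\emptyset$.

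Let $e_j$ be the $j$th elementary symmetric polynomial, and let $D=\lceil C_2\ell\rceil$. Define
$$f_u(x,k)=\mathbf 1\{k\in I\}\,\frac{\bar u(x)}{X(x)}\sum_{j\le D}e_j\big(a_1(x_1),\dots,a_N(x_N)\big).$$
Let $B_u$ be the union of the sets
$$\begin{aligned}
B^1&=\{u(x)>\delta^2X(x)\}\cap\{k\notin I\text{ or }x\in S\},\\
B^2&=\{u(x)>e^\ell X(x)\},\\
B^3&=\{k\in I\}\cap\Big\{\max\Big(\Big|\sum_ta_t(x_t)\Big|,\ \sum_ta_t(x_t)^2\Big)>C_1\ell\Big\}.
\end{aligned}$$
We choose $C_1$ first and then $C_2$.

*The probability of $B_u$.* Since $X\ge w_kq_k$, equations (2) and (13) give
$$\mu(B^1)\le\frac1\delta\sum_{k\notin I}\sum_x\sqrt{w_kq_k(x)u(x)}+\frac{u(S)}{\delta^2}\le\frac r\delta e^{-\ell/2}+\frac{e^{-\ell}}{\delta^2}.$$
Markov's inequality gives $\mu(B^2)\le e^{-\ell}$.

For $B^3$, let $h_t=\sum_y(\sqrt{u_t(y)}-\sqrt{q_t(y)})^2$, so that $\sum_th_t\le\ell$. A pair that is not kept satisfies
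$$u_t(y)+q_t(y)\le50\big(\sqrt{u_t(y)}-\sqrt{q_t(y)}\big)^2.\tag{15}$$
A kept pair satisfies $q_ta_t=u_t-q_t$ and $q_ta_t^2\le5(\sqrt{u_t}-\sqrt{q_t})^2$. Because $\sum_y(u_t(y)-q_t(y))=0$, these facts give
$$\mathbf E_{q_t}a_t^2\le Ch_t,\qquad|\mathbf E_{q_t}a_t|\le Ch_t .$$

Fix $k\in I$ and write $q_k=\bigotimes_tq'_t$. Let $h_t'=\sum_y(\sqrt{q'_t(y)}-\sqrt{q_t(y)})^2$, so that $\sum_th_t'\le4\ell$. The inequality $q'_t\le2q_t+2(\sqrt{q'_t}-\sqrt{q_t})^2$ gives $\mathbf E_{q_t'}a_t^2\le C(h_t+h_t')$. By Cauchy–Schwarz,
$$|\mathbf E_{q_t'}a_t-\mathbf E_{q_t}a_t|\le\sqrt{2h_t'\,\big(\mathbf E_{q_t}a_t^2+\mathbf E_{q'_t}a_t^2\big)}\le C(h_t+h_t').$$
Under $q_k$, the two sums in $B^3$ thus have independent terms bounded by $1/2$, and their means and variances are at most $C\ell$ in absolute value. Bernstein's inequality gives $\mu(B^3)\le3e^{-\ell}$ for a large enough $C_1$. Altogether,
$$\mu(B_u)\le6e^{-19L}\le e^{-10L}.$$

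*The approximation error.* Let $(x,k)\notin B_u$. If $k\notin I$ or $x\in S$, then $f_u(x,k)=0$ and $u(x)/X(x)\le\delta^2$.

Otherwise, abbreviate $a_t=a_t(x_t)$. For complex $z$ with $|z|=2$,
$$\Big|\prod_t(1+za_t)\Big|\le\exp\Big(2\Big|\sum_ta_t\Big|+2\sum_ta_t^2\Big)\le e^{4C_1\ell}.$$
Cauchy's estimate gives $\sum_{j>D}|e_j(a)|\le2^{-D}e^{4C_1\ell}$. Also $\prod_t(1+a_t)\ge\exp(\sum_ta_t-\sum_ta_t^2)\ge e^{-2C_1\ell}$. By (14) and the definition of $B^2$, we obtain $\bar u(x)/X(x)\le e^{(1+2C_1)\ell}$. Hence
$$|u(x)/X(x)-f_u(x,k)|\le2^{-D}e^{(1+6C_1)\ell}\le\delta^2$$
for a large enough $C_2$. This proves the first assertion.

*The VC dimension.* Each $B_u$ is a fixed Boolean combination of $\{k\in I\}$ and six sets of the form $\{x:\sum_t\varphi_t(x_t)>b(x)\}$. In each of the six, $b$ does not depend on $u$. The functions $\varphi_t$ are $\log u_t$ (twice), the indicator of the dropped symbols, $a_t$, $-a_t$ and $a_t^2$. Zeros of $u_t$ can be replaced by sufficiently small positive numbers without changing the first two sets on the support of $X$.

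Each of these six classes has VC dimension at most $Nd$. By Sauer's lemma, the sets $B_u$ have at most $(r+1)(es/(Nd))^{6Nd}$ traces on $s\ge Nd$ points. Since $\log(r+1)\le L\le N$, their VC dimension is at most $CNd$. This completes the second assertion.

*The number of families.* For fixed $(I,\bar u)$, the function $f_u$ is a polynomial of degree at most $D$ in the $Nd$ numbers $a_t(y)$. It remains to count the pairs $(I,\bar u)$.

Give $(t,y)$ the label $\lambda=0$ if it is kept, $\lambda=1$ if it is dropped, and $\lambda=i+2$ if it is rounded to $\theta2^i$. The anchor and the labels determine $(I,\bar u)$. By (15), the rounded values $\bar u_t(y)$ sum to at most $100\ell$. So the mean of $2^\lambda$ over all $Nd$ pairs is at most $2+400\ell e^\ell\le2^{2\ell}$.

By Jensen's inequality, the labels sum to at most $2\ell Nd$. There are at most $(e(1+2\ell))^{Nd}$ such vectors of nonnegative integers. The number of families is therefore at most $(r+1)(e(1+2\ell))^{Nd}\le L^{CNd}$. ∎

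### A.3 Gaussian location mixtures

**Proof of Theorem 5.** *Lower bound.* Replace $U$ by $\mathcal N(0,I_N)$. Take $h=\lfloor N/2\rfloor\ge R^6/9$ and embed $\mathcal A$ in $\mathbb R^N$. Let
$$L_a(x)=\exp(\langle a,x\rangle-R^2/2),$$
the density of $\mathcal N(a,I_N)$ with respect to $U$. Let $L_a^{(j)}$ be its Hermite component of degree $j$. Then
$$\langle L_a^{(j)},L_b^{(j)}\rangle=\langle a,b\rangle^j/j!,\qquad\mathbf EL_a^2L_b^2=e^{2R^2+4\langle a,b\rangle}.$$
So (6) and (7) hold. The proof of Lemma 9 used only these two relations, orthogonality of distinct degrees, and $h\ge R^6/9$. Thus Lemma 9 holds for these densities.

Let $G=\lfloor r/(K+1)\rfloor$, and take the code in $\mathcal F_0^G$ given by Lemma 11. Regard each codeword as a function $F(g,x)=F_g(x)$ on $[G]\times\mathbb R^N$, with $g$ uniform. These functions satisfy the norm bounds of Lemma 6, and the logarithm of their number is at least $crN\log m$. As in the proof of Theorem 1, the densities $1-\eta+\eta F$ are pairwise more than $2\varepsilon$ apart, and have divergence at most $C\varepsilon^2$ from a common distribution.

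Push these distributions forward by $(g,x)\mapsto x+gTv$, where $v$ is a fixed unit vector. Each image is a mixture of at most $G(K+1)\le r$ identity-covariance Gaussians. The divergences do not increase. As $T\to\infty$, the index $g$ can be recovered with error probability tending to zero, so the pairwise distances converge to their previous values. Fix a large $T$ and apply Lemma 10.

*Upper bound.* We prove Lemma 7 for Gaussian components, with $Nd$ replaced by $N$ and under the assumption $N\ge\log r$. Put $\rho(\mathcal N(a,I_N),\mathcal N(a',I_N))=\|a-a'\|/2$. This is a metric, and (2) holds with equality. Define the anchor $q$ and the set $I$ as before, and take $S=\emptyset$.

The function $b=\log(u/q)$ is affine in $x$. Define
$$f_u(x,k)=\mathbf 1\{k\in I\}\,\frac{q(x)}{X(x)}\sum_{j\le D}\frac{b(x)^j}{j!},\qquad B^3=\{k\in I,\ |b(x)|>13\ell\},$$
with $f_u=0$ if there is no anchor. The sets $B^1,B^2$ and their probability bounds are unchanged.

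For $k\in I$, the variable $b(x)$ is normal under $q_k$, with variance at most $4\ell$ and mean at most $10\ell$ in absolute value. Hence $\mu(B^3)\le2e^{-\ell}$. If $k\in I$ and $(x,k)\notin B_u$, then $q(x)/X(x)\le e^{14\ell}$, and the Taylor remainder is at most $2^{-D}e^{26\ell}$. So $D=\lceil C\ell\rceil$ gives error at most $\delta^2$.

Each $B_u$ is a fixed Boolean combination of $\{k\in I\}$ and four sets on which an affine function exceeds a fixed function. The VC dimension is therefore $O(N+\log r)=O(N)$. The functions $f_u$ lie in $r+1\le L^{CN}$ polynomial families of degree $D$, whose parameters are the $N+1$ coefficients of $b$.

This proves all three assertions. The estimator and analysis in the proof of Theorem 2 now apply with $p=rN$ and integrals in place of sums. No separate case $N<L$ is needed. ∎

## B Mathematical tools

**Lemma 10 (Fano's inequality; see [YB99]).** *Let $X_1,\dots,X_J$, with $J\ge2$, be pairwise more than $2\varepsilon$ apart in total variation. Suppose $D_{\rm KL}(X_j\|\bar X)\le\kappa$ for some $\bar X$ and all $j$. Then, for every estimator based on $n$ samples, there is a $j$ under which the error is at most $\varepsilon$ with probability at most $(n\kappa+\log2)/\log J$.*

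**Lemma 11 (Gilbert–Varshamov bound).** *Let $M\ge256$. Every subset of $[M]^h$ of size at least $M^h/2$ contains at least $M^{h/2}$ words at pairwise Hamming distance at least $h/4$.*

**Proof of Lemma 11.** Select words greedily. Each selection excludes at most $2^hM^{h/4}$ words, and $M^{3h/4}2^{-h-1}\ge M^{h/2}$. ∎

**Lemma 12.** *If $f$ ranges over a union of $J$ polynomial families of degree $D\ge1$ with $v$ parameters, then the sets $\{f>0\}$ have VC dimension at most $C(v\log(2D)+\log J)$.*

**Proof of Lemma 12.** By Warren's theorem [War68], in the form given in [GJ95], $s\ge v$ polynomials of degree at most $D$ in $v$ variables realize at most $(8eDs/v)^v$ sign vectors. If $s\ge v$ points are shattered, then $2^s\le J(8eDs/v)^v$. Take logarithms and use $\log_2(s/v)\le1+s/(2v)$. ∎

**Lemma 13 ([DL01, Chapters 3–4]).** *If $\mathcal S$ has VC dimension at most $V$, where $V\ge1$, and $\mu_n$ is the empirical distribution of $n$ independent samples from $\mu$, then*
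$$\mathbf E\sup_{S\in\mathcal S}|\mu_n(S)-\mu(S)|\le C\sqrt{V/n}.$$

**Lemma 14.** *Let $\mathcal B$ have VC dimension at most $V$, where $V$ is a positive integer. Suppose every $B\in\mathcal B$ has $\mu(B)\le\beta$, where $0<\beta\le\min\{(V/n)^2,e^{-30}\}$. With probability at least $0.9$, every $B\in\mathcal B$ contains fewer than $6V$ of $n$ independent samples from $\mu$.*

**Proof of Lemma 14.** We use the unbalanced double sampling of [KPW92]. Draw $n'=\lfloor V/\beta\rfloor$ further samples. Then $n+n'\le2V/\beta$ and $n/n'\le2\sqrt\beta$. If some set contains at least $6V$ of the original samples, fix one. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $2V$ of the new samples.

Condition on the pooled sample, so that the original samples form a uniformly random subset of size $n$. By Sauer's lemma, there are at most $(2e/\beta)^V$ traces. For each trace with at least $6V$ points, fix $6V$ of them. The event above requires at least $4V$ of these to be original samples, which has probability at most $2^{6V}(2\sqrt\beta)^{4V}$. The failure probability is therefore at most $2(2^{11}e\beta)^V<0.1$. ∎
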